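\documentclass[11pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\SolSet}{\mathcal{S}}
\newcommand{\Nb}{\mathcal{N}(\theta)}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\range}{\operatorname{range}}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Short Proof of the $\Order(nL)$ Bound for the Arc-search Method with Nesterov's Restarting Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Iida and Yamashita added a momentum term to an infeasible arc-search interior-point method for linear programming, and bounded its number of iterations by $\Order(nL)$.
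  We give a short, self-contained proof of this bound for the same algorithm, initial points and parameter ranges.
  The proof treats the whole displacement along the arc as one Newton direction.
  A single inequality then controls both the predictor and the corrector, and no estimate of the second derivatives or the cross terms is needed.
  The original statement needs one qualification: a two-variable example shows that the algorithm can lose positivity and be unable to continue.
  We prove the bound for every run in which the algorithm can continue, and unconditionally when a one-line safeguard is added.
\end{abstract}

{\bf Keywords:} interior-point method, arc-search, momentum, iteration complexity, linear programming.

\section{Introduction}
\label{sec_introduction}

Infeasible interior-point methods solve a linear programming (LP) problem from a positive point that may violate the equality constraints; see Wright~\cite{wright}.
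Arc-search methods move along an ellipse determined by two derivatives of a path leading to the optimal set.
Yang and Yamashita~\cite{yy} obtained an $\Order(nL)$ iteration bound for an infeasible arc-search method, building on Miao~\cite{miao} and Kojima~\cite{kojima}.
Iida and Yamashita~\cite{iy} then moved the starting point of each arc by a Nesterov-type momentum term.
Their main theorem \cite[Theorem~4.2]{iy} asserts the same bound for the resulting method.\footnote{All statements about \cite{iy} refer to the arXiv version dated 2023/09/29. We have not compared it with the journal version.}

The proofs in \cite{yy,iy} expand the complementarity product on the arc in terms of the first and second derivatives.
They bound the four scaled derivatives, and then four products of them.
The same expansion is used in later work on inexact methods~\cite{iy_inexact} and on semidefinite programming~\cite[Lemma~3.1]{yy_sdp}.
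In \cite{iy}, the analysis takes thirteen lemmas, five of which are proved by reference to \cite{yy,yang_book}.

In this paper, we avoid the expansion.
Both derivatives solve systems with the same matrix, so the displacement along the arc solves such a system too.
We prove one inequality for the Hadamard product of a Newton direction, and apply it to the tangent step, to the displacement along the arc, and to the corrector.
The complete proof has four short lemmas and invokes no outside result.

The tools are classical.
Our product inequality extends that of Mizuno, Todd and Ye~\cite{mty} (see \cite[Lemma~5.3]{wright}), and is proved by the polarization argument found in \cite{rtv}.
Potra~\cite{potra} uses related estimates for infeasible directions.
Comparing an iterate with a convex combination of the initial point and an optimal solution is a standard device \cite{mizuno,kojima,wright}, which was adapted to the momentum term in \cite[Lemma~4.7]{iy}.
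Merging two directions into one Newton system is familiar from Mehrotra's method~\cite{mehrotra}.
Our contribution is to use this merging to remove the derivative estimates from the arc-search analysis.

One claim of \cite{iy} cannot be recovered.
It is stated in \cite[Lemma~4.6]{iy} that the iterates stay in a neighborhood of the central path, and hence that the algorithm is well defined.
We give a counterexample.
Our proof of the iteration bound does not rely on this claim.
We also restore the claim by a safeguard that changes no run for which it was true.

Section~\ref{sec_preliminaries} fixes the setting, and Section~\ref{sec_method} recalls the algorithm.
Section~\ref{sec_proof} contains the proof, followed by the counterexample.
Section~\ref{sec_conclusion} concludes.

\subsection{Notations}
The symbols $x\circ s$, $\norm{x}$ and $\norm{x}_\infty$ stand for the Hadamard product, the Euclidean norm and the maximum norm.
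The all-ones vector is $e$, and $X=\operatorname{diag}(x)$, with the same convention for other letters.
Absolute values and inequalities of vectors are componentwise.
We often use that $\norm{x\circ s}\le x^\top s$ when $x,s\ge0$.

\section{Preliminaries}
\label{sec_preliminaries}

For $A\in\real^{m\times n}$, $b\in\real^m$ and $c\in\real^n$, the primal and dual problems are
\begin{equation}
  \label{problem}
  \min\{c^\top x \mid Ax=b,\ x\ge0\},\qquad
  \max\{b^\top\lambda \mid A^\top\lambda+s=c,\ s\ge0\}.
\end{equation}
Their optimal set $\SolSet$ consists of the feasible triples $(x^*,\lambda^*,s^*)$ with $(x^*)^\top s^*=0$.
We write
\[
  r_b(x)=Ax-b,\qquad r_c(\lambda,s)=A^\top\lambda+s-c,
\]
and
\[
  \Nb=\left\{(x,\lambda,s)\mid (x,s)>0,\ \norm{x\circ s-\mu e}\le\theta\mu\ \text{ for }\mu=x^\top s/n\right\}.
\]

\begin{assumption}
  \label{assumption}
  The set $\SolSet$ is nonempty, and $A$ has full row rank.
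\end{assumption}

This follows from \cite[Assumption~2.1]{iy}, which also asks for interior feasible points.
As in \cite{iy}, the initial point satisfies
\begin{equation}
  \label{initial_point}
  (x^0,\lambda^0,s^0)\in\Nb,\qquad x^*\le\rho x^0,\qquad s^*\le\rho s^0
\end{equation}
for some $\rho\ge1$ and some $(x^*,\lambda^*,s^*)\in\SolSet$.
Let $\omega^f\ge0$ and $\omega^o\ge1$ be the smallest numbers such that
\begin{gather}
  \abs{x^0-\bar x}\le\omega^f x^0,\qquad \abs{s^0-\bar s}\le\omega^f s^0, \label{omega_f}\\
  (x^*)^\top s^0\le\omega^o (x^0)^\top s^0,\qquad (x^0)^\top s^*\le\omega^o (x^0)^\top s^0 \label{omega_o}
\end{gather}
hold for some feasible $(\bar x,\bar\lambda,\bar s)$ and some $(x^*,\lambda^*,s^*)\in\SolSet$.
Using the solution in \eqref{initial_point} for both triples shows that $\omega^f,\omega^o\le\rho$.

The Newton matrix
\[
  J(x,s)=\begin{bmatrix}A&0&0\\0&A^\top&I\\S&0&X\end{bmatrix}
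\]
is nonsingular for $(x,s)>0$, because block elimination reduces it to the positive definite matrix $AXS^{-1}A^\top$.

\section{The method}
\label{sec_method}

We recall \cite[Algorithm~1]{iy}.
Its parameters are $\theta\in(0,1/(2+\sqrt2))$, $\beta\in(0,1)$ and $\epsilon>0$.
For $k\ge1$, let $\delta^k=x^k-x^{k-1}$ and
\begin{equation}
  \label{def_beta}
  \beta_k=\min\left\{\frac{\beta}{\norm{(X^k)^{-1}\delta^k}_\infty},\
  \min_j\abs{\frac{r_b(x^k)_j}{r_b(x^k)_j-r_b(x^{k-1})_j}}\right\}.
\end{equation}
Here $j$ runs over the indices with a nonzero denominator, and we take $\beta_k=0$ if $\delta^k=0$.
The arc starts from
\begin{equation}
  \label{def_z}
  z^k=\begin{cases}
    x^k+\beta_k\delta^k & \text{if $k\ge1$ and }(x^k+\beta_k\delta^k,\lambda^k,s^k)\in\Nb,\\
    x^k & \text{otherwise.}
  \end{cases}
\end{equation}
Put $\mu_k=(x^k)^\top s^k/n$ and $\mu_k^z=(z^k)^\top s^k/n$.
The derivatives are defined by
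\begin{equation}
  \label{derivatives}
  J(z^k,s^k)\begin{bmatrix}\dot z\\ \dot\lambda\\ \dot s\end{bmatrix}
  =\begin{bmatrix}r_b(z^k)\\ r_c(\lambda^k,s^k)\\ z^k\circ s^k\end{bmatrix},
  \qquad
  J(z^k,s^k)\begin{bmatrix}\ddot z\\ \ddot\lambda\\ \ddot s\end{bmatrix}
  =\begin{bmatrix}0\\0\\-2\dot z\circ\dot s\end{bmatrix},
\end{equation}
and the arc is
\[
  (x(\alpha),\lambda(\alpha),s(\alpha))
  =(z^k,\lambda^k,s^k)-(\dot z,\dot\lambda,\dot s)\sin\alpha+(\ddot z,\ddot\lambda,\ddot s)(1-\cos\alpha).
\]
The stopping criterion is
\begin{equation}
  \label{stopping}
  \mu_k\le\epsilon,\qquad
  \norm{r_b(x^k)}\le\frac{\norm{r_b(x^0)}}{\mu_0}\epsilon,\qquad
  \norm{r_c(\lambda^k,s^k)}\le\frac{\norm{r_c(\lambda^0,s^0)}}{\mu_0}\epsilon.
\end{equation}

\begin{algorithm}[H]
  \caption{The method of Iida and Yamashita; iteration $k=0,1,\dots$}
  \label{algo}
  \begin{algorithmic}[1]
    \State Stop if \eqref{stopping} holds.
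    \State Compute $z^k$ from \eqref{def_z} and solve \eqref{derivatives}.
    \State Take the largest $\alpha_k\in(0,\pi/2]$ such that every $\alpha\in(0,\alpha_k]$ satisfies $(x(\alpha),s(\alpha))>0$ and
      \begin{equation}
        \label{step_condition}
        \norm{x(\alpha)\circ s(\alpha)-(1-\sin\alpha)\mu_k^z e}\le2\theta(1-\sin\alpha)\mu_k^z.
      \end{equation}
      Put $\sigma_k=\sin\alpha_k$ and $(\tilde x,\tilde\lambda,\tilde s)=(x(\alpha_k),\lambda(\alpha_k),s(\alpha_k))$.
    \State Set $(x^{k+1},\lambda^{k+1},s^{k+1})=(\tilde x,\tilde\lambda,\tilde s)+(\Delta x,\Delta\lambda,\Delta s)$, where
      \begin{equation}
        \label{corrector}
        J(\tilde x,\tilde s)\begin{bmatrix}\Delta x\\ \Delta\lambda\\ \Delta s\end{bmatrix}
        =\begin{bmatrix}0\\0\\(1-\sigma_k)\mu_k e-\tilde x\circ\tilde s\end{bmatrix}.
      \end{equation}
  \end{algorithmic}
\end{algorithm}

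If the conditions of Step~3 hold for all $\alpha\in(0,\pi/2)$, the point at $\alpha=\pi/2$ is nonnegative and complementary, and its residuals vanish.
As in \cite{yy}, the algorithm then returns this exact solution.
Every iteration that reaches Step~4 therefore has $0<\sigma_k<1$.
We say that the algorithm \emph{breaks down} if one of its steps cannot be carried out.

We also consider the following optional rule, which is not in \cite{iy}.
\begin{quote}
  {\bf Safeguard.} If Step~4 yields a point outside $\Nb$, discard it and redo the iteration with $z^k=x^k$.
\end{quote}

\section{Theoretical proof}
\label{sec_proof}

The step condition \eqref{step_condition} is centered at $\mu_k^z$, whereas the corrector \eqref{corrector} aims at $\mu_k$.
This mismatch has the following consequence.

\begin{proposition}
  \label{prop_breakdown}
  Let $\beta=9/10$ and $\theta\in(0,1/(2+\sqrt2))$.
  There are an LP problem with $n=2$, full row rank and primal and dual interior feasible points, an initial point satisfying \eqref{initial_point} with $\rho=2$, and an $\epsilon\in(0,1)$, for which Algorithm~\ref{algo} breaks down.
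\end{proposition}

The proposition explains the form of Theorem~\ref{thm_main} but is not used to prove it.
We postpone its proof to Section~\ref{sec_example}.

\subsection{Convergence of Algorithm~\ref{algo}}

The lemmas below hold with or without the safeguard.
We start with the product inequality.
The shifts $u$ and $v$ will account for infeasibility.

\begin{lemma}
  \label{lem_product}
  Let $(x,s)>0$ and $x\circ s\ge\kappa e$ with $\kappa>0$.
  If $(p-u)^\top(q-v)=0$, then
  \[
    \norm{p\circ q}\le
    \frac{\left(\norm{s\circ p+x\circ q}+2\norm{s\circ u}+2\norm{x\circ v}\right)^2}{\sqrt8\,\kappa}.
  \]
\end{lemma}

\begin{proof}
  Put $N=\norm{p+q}+2\norm{u}+2\norm{v}$.
  By orthogonality, $(p-u)-(q-v)$ and $(p-u)+(q-v)$ have the same norm, so $\norm{p-q}\le N$.
  The vector $4p\circ q$ is the difference of the nonnegative vectors $(p+q)\circ(p+q)$ and $(p-q)\circ(p-q)$.
  Hence
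  \[
    16\norm{p\circ q}^2\le\norm{p+q}^4+\norm{p-q}^4\le2N^4,
  \]
  that is, $\norm{p\circ q}\le N^2/\sqrt8$.
  Apply this after multiplying $p,u$ by $(XS)^{-1/2}S$ and $q,v$ by $(XS)^{-1/2}X$.
  The scaling preserves $p\circ q$ and the orthogonality, and the entries of $(XS)^{-1/2}$ are at most $\kappa^{-1/2}$.
\end{proof}

Next, we record how the residuals and the duality measure evolve; compare \cite[Lemmas~4.1--4.4]{iy}.
Let $\nu_k=\prod_{i<k}(1-\sigma_i)\in(0,1]$.

\begin{lemma}
  \label{lem_residual}
  There are scalars $0\le\tau_k^z\le\tau_k\le\nu_k$ such that
  \[
    r_b(x^k)=\tau_k r_b(x^0),\quad r_b(z^k)=\tau_k^z r_b(x^0),\quad
    r_c(\lambda^k,s^k)=\nu_k r_c(\lambda^0,s^0),\quad \mu_k=\nu_k\mu_0.
  \]
  Moreover, $\mu_k^z\ge(1-\beta)\mu_k$.
\end{lemma}

\begin{proof}
  By the first two rows of \eqref{derivatives} and \eqref{corrector}, the residuals at $(x^{k+1},\lambda^{k+1},s^{k+1})$ are $1-\sigma_k$ times those at $(z^k,\lambda^k,s^k)$.
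  From \eqref{corrector}, we also have $\Delta x^\top\Delta s=0$ and
  \begin{equation}
    \label{next_product}
    x^{k+1}\circ s^{k+1}=(1-\sigma_k)\mu_k e+\Delta x\circ\Delta s,
  \end{equation}
  so $\mu_{k+1}=(1-\sigma_k)\mu_k$.
  This gives the formulas for $r_c$ and $\mu_k$.

  If $r_b(x^0)=0$, all primal residuals vanish and we take $\tau_k=\tau_k^z=0$.
  Otherwise, start from $\tau_0=\tau_0^z=1$.
  Inductively, $\tau_k=(1-\sigma_{k-1})\tau_{k-1}^z$ lies between $0$ and $\min\{\tau_{k-1},\nu_k\}$.
  Then $\tau_k^z$ is either $\tau_k$ or $\tau_k-\beta_k(\tau_{k-1}-\tau_k)$, and the second term of \eqref{def_beta} makes the latter nonnegative.

  Finally, if $z^k\ne x^k$, then $(z^k,s^k)>0$, and $\abs{z^k-x^k}\le\beta\abs{x^k}$ by the first term of \eqref{def_beta}.
  Thus $x^k>0$ and $z^k\ge(1-\beta)x^k$, which gives the last claim.
\end{proof}

The following lemma is the main step.
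Define
\[
  C=1+2\omega^f\left(1+\frac{2\omega^o}{1-\beta}\right),\qquad
  \bar\sigma=\frac{\sqrt\theta}{2Cn}.
\]

\begin{lemma}
  \label{lem_predictor}
  If $(z^k,\lambda^k,s^k)\in\Nb$, then iteration $k$ either returns an exact solution or is completed with $\sigma_k\ge\bar\sigma$.
\end{lemma}

\begin{proof}
  Write $z,s,\mu^z,\tau,\nu$ for $z^k,s^k,\mu_k^z,\tau_k^z,\nu_k$.
  With the points in \eqref{omega_f} and \eqref{omega_o}, set
  \[
    u=\tau(x^0-\bar x),\quad v=\nu(s^0-\bar s),\quad
    \hat x=\tau x^0+(1-\tau)x^*,\quad \hat s=\nu s^0+(1-\nu)s^*.
  \]
  Lemma~\ref{lem_residual} and \eqref{derivatives} give
  \begin{equation}
    \label{subspaces}
    z-\hat x,\ \ \dot z-u,\ \ \ddot z\ \in\ker A,\qquad
    s-\hat s,\ \ \dot s-v,\ \ \ddot s\ \in\range A^\top=(\ker A)^\perp.
  \end{equation}
  Since $\abs{u}\le\omega^f\hat x$, $\abs{v}\le\omega^f\hat s$ and $(z-\hat x)^\top(s-\hat s)=0$,
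  \[
    \norm{s\circ u}+\norm{z\circ v}\le\omega^f(s^\top\hat x+z^\top\hat s)=\omega^f(n\mu^z+\hat x^\top\hat s).
  \]
  By $(x^*)^\top s^*=0$, \eqref{omega_o} and Lemma~\ref{lem_residual},
  \[
    \hat x^\top\hat s\le(\tau+\nu-\tau\nu)\,\omega^o n\mu_0\le2\omega^o n\mu_k\le\frac{2\omega^o}{1-\beta}\,n\mu^z.
  \]
  Together with $\norm{z\circ s}\le n\mu^z$, these bounds yield
  \begin{equation}
    \label{data_bound}
    \norm{z\circ s}+2\norm{s\circ u}+2\norm{z\circ v}\le Cn\mu^z.
  \end{equation}

  Now let $\alpha\in(0,\pi/2)$ satisfy $\sigma:=\sin\alpha\le\bar\sigma$.
  Put $t=Cn\sigma$, so that $\sigma\le t\le\sqrt\theta/2<1/3$.
  For $\gamma\ge0$, consider
  \[
    p=-\sigma\dot z+\gamma\ddot z,\qquad q=-\sigma\dot s+\gamma\ddot s,\qquad g=2\gamma\,\dot z\circ\dot s.
  \]
  Then $s\circ p+z\circ q=-\sigma z\circ s-g$ by \eqref{derivatives}, and $(p+\sigma u)^\top(q+\sigma v)=0$ by \eqref{subspaces}.
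  We apply Lemma~\ref{lem_product} at $(z,s)$ with the shifts $-\sigma u,-\sigma v$ and with $\kappa=(1-\theta)\mu^z$.
  As $\theta<1-1/\sqrt2$, we have $\sqrt8\,\kappa\ge2\mu^z$, so \eqref{data_bound} gives
  \begin{equation}
    \label{key}
    \norm{p\circ q}\le\frac{(t\mu^z+\norm{g})^2}{2\mu^z}.
  \end{equation}

  For $\gamma=0$, this reads $\sigma^2\norm{\dot z\circ\dot s}\le t^2\mu^z/2$.
  For $\gamma=1-\cos\alpha\le\sigma^2$, we therefore have $\norm{g}\le t^2\mu^z$, and a second use of \eqref{key} gives $\norm{p\circ q}\le(t+t^2)^2\mu^z/2\le t^2\mu^z$.
  With this $\gamma$,
  \[
    x(\alpha)\circ s(\alpha)=(z+p)\circ(s+q)=(1-\sigma)\,z\circ s-g+p\circ q.
  \]
  Since $2t^2\le\theta/2\le(1-\sigma)\theta$, we obtain
  \[
    \norm{x(\alpha)\circ s(\alpha)-(1-\sigma)\mu^z e}\le(1-\sigma)\theta\mu^z+2t^2\mu^z\le2\theta(1-\sigma)\mu^z,
  \]
  which is \eqref{step_condition}.

  Condition \eqref{step_condition} is closed in $\alpha$, and for $\alpha<\pi/2$ it forces $x(\alpha)\circ s(\alpha)>0$.
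  By continuity, the arc stays positive on $[0,\pi/2)$ for as long as \eqref{step_condition} holds.
  Hence Step~3 returns an exact solution or finds $\alpha_k$ with $\sigma_k\ge\bar\sigma$.
  In the latter case, $(\tilde x,\tilde s)>0$ and Step~4 can be carried out.
\end{proof}

The last application of Lemma~\ref{lem_product} is the usual corrector estimate \cite{mty,yy}.
It does not require the current iterate to lie in $\Nb$.

\begin{lemma}
  \label{lem_corrector}
  If iteration $k$ is completed with $z^k=x^k$, then $(x^{k+1},\lambda^{k+1},s^{k+1})\in\Nb$.
\end{lemma}

\begin{proof}
  Here $(1-\sigma_k)\mu_k^z=\mu_{k+1}$, so \eqref{step_condition} says $\norm{\tilde x\circ\tilde s-\mu_{k+1}e}\le2\theta\mu_{k+1}$.
  By \eqref{next_product} and Lemma~\ref{lem_product} at $(\tilde x,\tilde s)$ with $u=v=0$,
  \[
    \norm{x^{k+1}\circ s^{k+1}-\mu_{k+1}e}=\norm{\Delta x\circ\Delta s}
    \le\frac{(2\theta\mu_{k+1})^2}{\sqrt8\,(1-2\theta)\mu_{k+1}}\le\theta\mu_{k+1},
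  \]
  where we used $(2+\sqrt2)\theta\le1$.
  In particular, $x_i^{k+1}s_i^{k+1}>0$ for every $i$.
  The two factors cannot both be negative, because
  $\tilde s\circ x^{k+1}+\tilde x\circ s^{k+1}=\tilde x\circ\tilde s+\mu_{k+1}e>0$.
\end{proof}

We can now count the iterations.
If $\epsilon\ge\mu_0$, the algorithm stops at once, so we assume $\epsilon<\mu_0$.

\begin{theorem}
  \label{thm_main}
  Suppose that Assumption~\ref{assumption} and \eqref{initial_point} hold.
  Put $L=\ln(\mu_0/\epsilon)$ and
  \[
    K=\left\lceil\frac{2C}{\sqrt\theta}\,nL\right\rceil,
    \qquad\text{where}\quad C\le1+2\rho\left(1+\frac{2\rho}{1-\beta}\right).
  \]
  \begin{enumerate}
    \item[(i)] Algorithm~\ref{algo} performs at most $2K=\Order(nL)$ iterations.
      Unless it breaks down, it terminates with a point satisfying \eqref{stopping}.
    \item[(ii)] With the safeguard, it never breaks down, all its iterates lie in $\Nb$, and it terminates within $K$ iterations with an iterate satisfying \eqref{stopping} or an exact solution.
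  \end{enumerate}
\end{theorem}

\begin{proof}
  An exact solution satisfies \eqref{stopping}, so we only need to count the iterations that do not return one.
  Call iteration $k$ \emph{good} if $(z^k,\lambda^k,s^k)\in\Nb$.
  By \eqref{def_z}, it is good whenever $(x^k,\lambda^k,s^k)\in\Nb$.
  After $K$ good iterations, Lemma~\ref{lem_predictor} gives
  \[
    \nu_k\le(1-\bar\sigma)^K\le\exp(-L)=\epsilon/\mu_0,
  \]
  and \eqref{stopping} holds by Lemma~\ref{lem_residual}.

  (i) A completed iteration that is not good has $z^k=x^k$, so the next one is good by Lemma~\ref{lem_corrector}.
  Thus $2K$ completed iterations contain at least $K$ good ones.

  (ii) If $(x^k,\lambda^k,s^k)\in\Nb$, iteration $k$ is good for either choice of $z^k$, and it can be carried out by Lemma~\ref{lem_predictor}.
  By Lemma~\ref{lem_corrector}, it is redone at most once and ends in $\Nb$.
  By induction, every iteration is good.
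\end{proof}

Part (i) is the bound of \cite[Theorem~4.2]{iy}, with the proviso that Proposition~\ref{prop_breakdown} shows to be necessary.
On a run that stays in $\Nb$, which is the situation analyzed in \cite{iy}, the safeguard never acts.
Part (ii) then applies to the unmodified algorithm.

\subsection{Proof for Proposition~\ref{prop_breakdown}}
\label{sec_example}

We construct a problem in which the momentum term shrinks $x^1$ by a factor of about ten.
The corrector then tries to undo this in a single Newton step.

\begin{proof}[Proof of Proposition~\ref{prop_breakdown}]
  Let $a=(2,-1)^\top$ and $h=(1,2)^\top$.
  For $\eta\in(0,1]$, take
  \[
    A=a^\top,\qquad b=0,\qquad c=(1+\eta)e,\qquad (x^0,\lambda^0,s^0)=(e,0,e).
  \]
  The vector $h$ spans $\ker A$, the point $(h,0,c)$ is interior feasible, and $(0,0,c)\in\SolSet$.
  Hence \eqref{initial_point} holds with $\rho=2$.
  The only primal optimal solution is $0$.
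  We ignore Step~1 for the moment and let $\eta\to0$.

  \emph{One iteration.}
  Suppose that iteration $k$ is good for small $\eta$, and that
  \begin{equation}
    \label{limit_hypothesis}
    z^k/\mu_k^z\to e,\qquad s^k\to e,\qquad \mu_k/\mu_k^z\to r.
  \end{equation}
  We first check that no exact solution is returned.
  Since $b=0$, we can write $\dot z=z^k+yh$ and $\ddot z=y'h$ with $y,y'\in\real$.
  Then $\dot s=-y(Z^k)^{-1}S^kh$, and $h^\top\dot s=h^\top r_c(\lambda^k,s^k)=-3\nu_k\eta$ shows that $y>0$.
  Multiply the last row of the second system in \eqref{derivatives} by $h^\top(Z^k)^{-1}$.
  As $h^\top\ddot s=0$, we get
  \[
    y'\sum_i\frac{s_i^kh_i^2}{z_i^k}=2y\sum_i\frac{s_i^kh_i^2}{z_i^k}\left(1+\frac{yh_i}{z_i^k}\right).
  \]
  Thus $y'>2y$, and $x(\pi/2)=(y'-y)h\ne0$ is not optimal.
  By Lemma~\ref{lem_predictor}, the iteration is completed.

  Because $b=0$, the systems \eqref{derivatives} remain valid when $z^k,\dot z,\ddot z$ are divided by $\mu_k^z$.
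  The rescaled matrix tends to the nonsingular matrix $J(e,e)$, and $r_c(\lambda^k,s^k)\to0$.
  The two limiting systems have the solutions $(e,0,0)$ and $(0,0,0)$.
  Therefore $\dot s,\ddot s\to0$ and $\tilde s\to e$.

  Put $\xi=\tilde x/((1-\sigma_k)\mu_k^z)$.
  Then $A\xi=Az^k/\mu_k^z\to1$, and $\abs{\xi_i\tilde s_i-1}\le2\theta<0.59$ by \eqref{step_condition}.
  Since $\norm{a}^2=5$, the number $d=\sum_i a_i^2\xi_i/\tilde s_i$ lies in $[2,8]$ for small $\eta$.
  By \eqref{corrector}, $\Delta s=wa$ for a scalar $w$, and
  \begin{equation}
    \label{example_next}
    \frac{x^{k+1}}{(1-\sigma_k)\mu_k^z}=\tilde S^{-1}\left(\frac{\mu_k}{\mu_k^z}\,e-w\,\xi\circ a\right).
  \end{equation}
  Multiplying by $A$ and using $Ax^{k+1}=A\tilde x$, we find
  \begin{equation}
    \label{example_w}
    wd=\frac{\mu_k}{\mu_k^z}\,A\tilde S^{-1}e-A\xi\ \to\ r-1.
  \end{equation}

  \emph{Iteration $0$.}
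  Here \eqref{limit_hypothesis} holds with $r=1$.
  Hence $w\to0$ and $s^1\to e$, and \eqref{example_next} gives $x^1=\mu_1(e+o(1))$ with $\mu_1=1-\sigma_0$.
  Lemma~\ref{lem_predictor} bounds $\sigma_0$ away from zero uniformly in $\eta$, so $\delta^1=-\sigma_0(e+o(1))$.

  \emph{Iteration $1$.}
  The two terms of \eqref{def_beta} are $(9/10+o(1))\mu_1/\sigma_0$ and $\mu_1/\sigma_0$.
  The first is the smaller, so
  \[
    x^1+\beta_1\delta^1=\mu_1(e/10+o(1)).
  \]
  As $s^1\to e$, this point is accepted in \eqref{def_z} for small $\eta$, and \eqref{limit_hypothesis} holds with $r=10$.
  By \eqref{example_w}, $w\ge9/8-o(1)$.
  The second component of $s^2$ is therefore $\tilde s_2-w\le-1/8+o(1)$.

  Fix $\eta$ so small that this component is negative, and choose $0<\epsilon<\mu_2$.
  Then Step~1 does not stop the algorithm for $k\le2$.
  In iteration $2$, even if Step~2 can be carried out, $s(\alpha)$ has a negative component for all small $\alpha$.
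  Step~3 thus has no solution.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

We derived the $\Order(nL)$ bound for the method of Iida and Yamashita from one product inequality, by regarding the displacement along the arc as a Newton direction.
The lemmas allow $z^k=x^k$ at every iteration, so the same argument covers the method of \cite{yy}.
We also showed that the momentum term can make the corrector fail, and that repeating such an iteration without momentum is a sufficient remedy.

Another possible remedy is to replace $\mu_k$ by $\mu_k^z$ in \eqref{corrector}.
This keeps the iterates in $\Nb$, but it gives up the identity $\mu_k=\nu_k\mu_0$ used for \eqref{data_bound}.
We leave the complexity of that variant open.

\begin{thebibliography}{99}

\bibitem{iy}
E.~Iida and M.~Yamashita.
An infeasible interior-point arc-search method with Nesterov's restarting strategy for linear programming problems.
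arXiv:2303.01666, 2023.
Journal version: \emph{Computational Optimization and Applications}, 2024, doi:10.1007/s10589-024-00561-z.

\bibitem{iy_inexact}
E.~Iida and M.~Yamashita.
An inexact infeasible arc-search interior-point method for linear programming problems.
arXiv:2403.18155, 2024.

\bibitem{kojima}
M.~Kojima.
Basic lemmas in polynomial-time infeasible-interior-point methods for linear programs.
\emph{Annals of Operations Research}, 62:1--28, 1996.

\bibitem{mehrotra}
S.~Mehrotra.
On the implementation of a primal-dual interior point method.
\emph{SIAM Journal on Optimization}, 2:575--601, 1992.

\bibitem{miao}
J.~Miao.
Two infeasible interior-point predictor-corrector algorithms for linear programming.
\emph{SIAM Journal on Optimization}, 6:587--599, 1996.

\bibitem{mizuno}
S.~Mizuno.
Polynomiality of infeasible-interior-point algorithms for linear programming.
\emph{Mathematical Programming}, 67:109--119, 1994.

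\bibitem{mty}
S.~Mizuno, M.~J. Todd, and Y.~Ye.
On adaptive-step primal-dual interior-point algorithms for linear programming.
\emph{Mathematics of Operations Research}, 18:964--981, 1993.

\bibitem{potra}
F.~A. Potra.
An $O(nL)$ infeasible-interior-point algorithm for LCP with quadratic convergence.
\emph{Annals of Operations Research}, 62:81--102, 1996.

\bibitem{rtv}
C.~Roos, T.~Terlaky, and J.-Ph. Vial.
\emph{Theory and Algorithms for Linear Optimization: An Interior Point Approach}.
Wiley, 1997.

\bibitem{wright}
S.~J. Wright.
\emph{Primal-Dual Interior-Point Methods}.
SIAM, 1997.

\bibitem{yy_sdp}
M.~Yamashita and Y.~Yang.
A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding.
arXiv:2609.34275, 2026.

\bibitem{yang_book}
Y.~Yang.
\emph{Arc-Search Techniques for Interior-Point Methods}.
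CRC Press, 2020.

\bibitem{yy}
Y.~Yang and M.~Yamashita.
An arc-search $\mathcal{O}(nL)$ infeasible-interior-point algorithm for linear programming.
\emph{Optimization Letters}, 12:781--798, 2018.
Preprint: arXiv:1506.06365.

\end{thebibliography}

\end{document}
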